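# Pure Adaptive Search When Level Sets Fill a Fraction of a Convex Polynomial Region

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pure adaptive search needs a number of iterations that is linear in the dimension, but each iteration asks for a uniform point in a level set. We show that these points can be supplied under a hypothesis on volumes. Suppose that the feasible region is convex, the objective has no flat spots, and each level set fills a fixed fraction of a region cut from the feasible set by a convex polynomial of fixed degree. The polynomial is unknown and may change with the level. The level sets are otherwise arbitrary and need not be connected. We give a comparison-based random search that, with high probability, keeps pace with pure adaptive search using polynomially many evaluations per iteration. For degree at most two it runs in polynomial time. If the level sets fill a fixed fraction of ellipsoids, pure adaptive search itself can be simulated in polynomial time to within inverse-polynomial total variation. A polynomial evaluation bound persists when the level sets only overlap nested regions of this kind in a fixed fraction of their union. Lower bounds show that an exponential dependence on the reciprocal of the fraction is unavoidable.

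Key Words: Random search, global optimization, pure adaptive search, nested sampling, Remez inequality.

## 1 Introduction

Pure adaptive search (PAS) draws each iterate uniformly from the set of points at least as good as the last one. Zabinsky and Smith [22] proved that it reaches a value $y$ in $1+\ln(1/p(y))$ iterations on average, where $p(y)$ is the relative volume of the level set. For Lipschitz programs this is linear in the dimension. They left open how to generate the iterates, or how to design another efficient algorithm that improves as quickly.

Their analysis uses only volumes, whereas later polynomial guarantees rest on the shape of the problem. Markov chain methods treat convex programs [10,17] and objectives that are uniformly close to convex ones [5]. Cutting planes treat star-convex objectives [13]. Nonconvex regions can be sampled under isoperimetry and a volume growth condition [21]. None of these results allows an arbitrary constant fraction of every level set to be removed, since the removed part can form walls of any height between the pieces that remain.

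Another approach samples from a simple region thought to enclose the level set. It appears in pure localisation search [3], and in the ellipsoidal versions [7,15] of nested sampling [19], which fit an ellipsoid to the best points and enlarge it by a heuristic factor. Hashimoto, Yadlowsky and Duchi [9] analyze a related method when the level sets belong to a known class of classifiers. The difficulty is that a region fitted to a sample misses part of the level set. The missed share can double each time the volume of the level set is halved, and it may contain the optimum.

In this paper, we prove that enlargement recovers the missed part. Suppose a convex polynomial region has substantial overlap with a convex body. Then enlarging its volume by a factor *independent of the dimension* makes it cover nearly all of the feasible part of that body. The proof combines the Brunn–Minkowski inequality with an inequality of Nazarov, Sodin and Volberg [16]. We also show how to fit such a region to a sample, with volume within a constant factor of the least possible, by solving convex programs.

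These two facts lead to a random search whose cost is the iteration count of PAS times a polynomial. It applies whenever the level sets fill a fixed fraction of convex polynomial regions of fixed degree. To our knowledge, it is the first polynomial guarantee of this kind in which the level sets may be arbitrary measurable subsets of such regions. The constants are large, and the results are theoretical.

## 2 Enveloping Adaptive Search

Consider the program

$$(P)\qquad \min_{x\in S} f(x)$$

where $S\subset\mathbf R^n$ is a known convex body and $f$ is bounded and measurable. Let $\nu$ denote volume, and put

$$S(y)=\{x\in S: f(x)\le y\},\qquad p(y)=\nu(S(y))/\nu(S).$$

We assume throughout that $f$ has no flat spots, meaning that $\nu\{f=y\}=0$ for every $y$. The letter $c$ denotes a sufficiently large absolute constant, which may change from one occurrence to the next.

Fix $d\ge1$, and let $\mathcal P$ be the cone of convex polynomials of degree at most $d$. It lies in a vector space of dimension $D=\binom{n+d}{d}\le(n+1)^d$. For $P\in\mathcal P$, write

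$$K(P,t)=\{x\in S:P(x)\le t\}.$$

We call $K(P,0)$ an *envelope*. For $d=2$, the envelopes include all intersections of $S$ with ellipsoids.

**Definition** Let $1\le M\le W$. Program $(P)$ satisfies the *filling condition* above level $y$ if, for every $z>y$,

1. the convex hull of $S(z)$ has volume at most $M\nu(S(z))$, and
2. $S(z)$ lies in an envelope of volume at most $W\nu(S(z))$.

Since envelopes are convex, the second requirement implies the first with $M=W$. We keep two constants because, for fixed $M$ and $d$, the cost will be polynomial in $W$.

For example, take a nonconstant $g\in\mathcal P$ and raise its values in any way that leaves each level set with at least one percent of its volume. The result satisfies the condition with $M=W=100$, and it can have any number of local minima, separated by barriers of any height. If $f$ agreed with a single polynomial on a large set, one could try to recover that polynomial by list-decodable regression [11]. The filling condition requires no such agreement, and each level may use a different polynomial.

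**Definition** Let $K=K(P,0)$ have positive volume, and let $\Lambda\ge2$. A *$\Lambda$-enlargement* of $K$ is a set $K(P,t)$ with volume between $\Lambda\nu(K)$ and $2\Lambda\nu(K)$. When $\nu(S)\le2\Lambda\nu(K)$, we also allow $S$ itself, and write $t=\infty$.

An enlargement always exists, because $\nu(K(P,t))$ is continuous in $t$ for nonconstant $P$. The algorithm follows the pattern of [15]. Its parameters are $\Lambda$ and an odd sample size $N$.

**Enveloping Adaptive Search (EAS)**

Step 0. Set $k=0$, $y_0=\infty$ and $R_0=S$.

Step 1. Generate independent uniform points in $R_k$ until $N$ of them satisfy $f\le y_k$.

Step 2. Fit an envelope $K_k$ to these $N$ points by the procedure of Section 4. Let $R_{k+1}$ be a $\Lambda$-enlargement of $K_k$.

Step 3. Generate independent uniform points in $R_{k+1}$ until $N$ of them satisfy $f\le y_k$. Let $y_{k+1}$ be the median of their values. Increase $k$ by one and return to Step 1.

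We call one pass through Steps 1–3 a *stage*. The algorithm uses the values of $f$ only in comparisons. The regions $R_k$ need not be nested, so points excluded at one stage can return at a later one.

## 3 A Comparison of Overlapping Convex Sets

We use two known facts. First, for convex $P$ and $Q$, the function

$$(u,w)\mapsto \nu\{x\in S:P(x)\le u,\ Q(x)\le w\}$$

is log-concave. This is the Brunn–Minkowski inequality applied to the sections of a convex set in $\mathbf R^{n+2}$. In particular, $\nu(K(P,u))$ is log-concave in $u$.

The second fact is the comparison lemma of Nazarov, Sodin and Volberg [16]. If $\mu$ is the uniform distribution on a convex body and $P$ is a polynomial of degree at most $d$, then

$$\mu\{|P|\ge(4\lambda)^d s\}\le\big(\mu\{|P|\ge s\}\big)^{\lambda}\qquad\text{for } s>0,\ \lambda\ge1. \tag{1}$$

**Lemma 3.1** *Let $K$ be an envelope and $C\subset\mathbf R^n$ a convex body. Suppose that*

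$$\nu(C)\le a\,\nu(C\cap K)\qquad\text{and}\qquad \nu(K)\le b\,\nu(C\cap K).$$

*Let $0<\epsilon\le1/10$, and let $R$ be a $\Lambda$-enlargement of $K$, where*

$$\ln\Lambda\ge\ln(2b)\,\big(8a\ln(1/\epsilon)\big)^d.$$

*Then $\nu\big((C\cap S)\setminus R\big)\le\epsilon\,\nu(C)$. If $C$ is an ellipsoid and $d=2$, it suffices that $\ln\Lambda\ge c\,a^2\ln(2b)\ln(1/\epsilon)$.*

**Proof:** Write $K=K(P,0)$, $R=K(P,t)$ and $V(u)=\nu(K(P,u))$. We may assume that $t$ is finite, so $P$ is not constant. Choose $s>0$ with $V(-s)=V(0)/(2b)$. Since $\ln V$ is concave,

$$\ln\Lambda\le\ln\frac{V(t)}{V(0)}\le\frac ts\,\ln\frac{V(0)}{V(-s)}=\frac ts\,\ln(2b). \tag{2}$$

The set $K(P,-s)$ has at most half the volume of $C\cap K$. On the rest of $C\cap K$ we have $-s<P\le0$. Hence, with $\mu$ uniform on $C$,

$$\mu\{|P|\ge s\}\le1-\frac1{2a}.$$

By (1),

$$\mu\{|P|\ge(4\lambda)^ds\}\le e^{-\lambda/(2a)}\qquad\text{for }\lambda\ge1. \tag{3}$$

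Take $\lambda=2a\ln(1/\epsilon)$. Then (2) gives $t\ge(4\lambda)^ds$. Every point of $(C\cap S)\setminus R$ has $P>t$, which proves the first assertion.

Now let $C$ be an ellipsoid and $d=2$. Integrating (3) gives $\|P\|_2\le ca^2s$, where norms are taken with respect to $\mu$. The measure $\mu$ is an affine image of the uniform measure on the unit sphere of $\mathbf R^{n+2}$. On that sphere, $P$ is an orthogonal sum of spherical harmonics $Y_0,Y_1,Y_2$ of degrees $0,1,2$. These satisfy $\|Y_i\|_q\le(q-1)^{i/2}\|Y_i\|_2$ for $q\ge2$ [4], so $\|P\|_q\le3q\|P\|_2$. Markov's inequality with $q=\ln(1/\epsilon)$ yields

$$\mu\{|P|>ca^2s\ln(1/\epsilon)\}\le\epsilon,$$

and (2) completes the proof. ∎

The reason behind the lemma is that most of the volume of $K$ lies in a shell on which $P$ varies little. A polynomial that varies little on a fixed fraction of a convex body cannot vary much on most of that body. The argument never moves along a path inside a level set, so walls do not affect it.

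## 4 The Volume of the Search Region

We now describe the fit in Step 2. Lasserre [12] showed that finding a smallest enclosing sublevel set is a convex program for homogeneous polynomials on $\mathbf R^n$. Our polynomials are not homogeneous, and volume is measured inside $S$. We instead solve a sequence of hinge loss problems on shrinking regions, a device used for classification in [1]. The procedure makes no evaluations of $f$.

**Fitting an envelope to $x_1,\dots,x_N$**

Step 0. Set $P=0$.

Step 1. Put $V=\nu(K(P,0))$. Take a $16$-enlargement $K(P,t)$, and generate independent uniform points $u_1,\dots,u_N$ in it.

Step 2. Among $Q\in\mathcal P$ with $Q(x_i)\le0$ for all $i$, minimize

$$h(Q)=\frac1N\sum_{j=1}^N\max\{0,1-Q(u_j)\}$$

to within $2^{-13}$. If $h(Q)>2^{-12}$, stop and return $K(P,0)$.

Step 3. If $t=\infty$, replace $P$ by $Q$. Otherwise choose $s>0$ so that $K(P,0)\cap K(Q,s)$ has volume between $V/32$ and $V/16$, and replace $P$ by $P/t+Q/s$. Return to Step 1.

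The envelopes have Vapnik–Chervonenkis dimension at most $D$, as do their intersections with any one fixed set. We use the following uniform convergence bound for these classes [20]. Given

$$N\ge c\,\alpha^{-2}\big(D+\ln(1/\gamma)\big) \tag{4}$$

independent points from any distribution, with probability at least $1-\gamma$ every set in the class has empirical frequency within $\alpha$ of its probability.

**Lemma 4.1** *Let $v$ be the infimum of the volumes of envelopes containing $x_1,\dots,x_N$, and suppose $v>0$. Let $r=1+\log_2(\nu(S)/v)$ and $N\ge c(D+\ln(1/\gamma))$. With probability at least $1-r\gamma$, the procedure stops within $r$ rounds and returns an envelope that contains the points and has volume at most $2^{17}v$.*

**Proof:** See Appendix. ∎

Lemmas 3.1 and 4.1 together prevent errors from accumulating. The enlargement restores coverage of the level set, and the next fit removes the excess volume.

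**Lemma 4.2** *Suppose the filling condition holds above $y$. Let $m\ge1$, $0<\eta\le1/10$ and $0<\delta\le1/2$. Run EAS with $N\ge c(D+\ln(m/\delta))$ and*

$$\ln\Lambda=\ln(2^{20}W)\,\big(32M\ln(M/\eta)\big)^d. \tag{5}$$

*Write $V_k=\nu(S(y_k))$ and $T_k=R_k\cap S(y_k)$. With probability at least $1-\delta$, the following hold for every $k<m$ with $y_k>y$:*

*(i) $\nu(S(y_k)\setminus R_{k+1})\le\eta V_k$;*

*(ii) $\nu(R_{k+1})\le2^{18}\Lambda WV_k$;*

*(iii) $0.36\,V_k\le\nu(T_{k+1})\le V_{k+1}\le0.7\,V_k$;*

*(iv) stage $k$ uses at most $c\Lambda WN$ evaluations.*

*If $d=2$ and each $S(z)$ with $z>y$ lies in an ellipsoid of volume at most $M\nu(S(z))$, the same holds with $W=M$ and $\ln\Lambda=cM^2\ln(2M)\ln(M/\eta)$.*

**Proof:** We argue by induction, adding the assertion $\nu(T_k)\ge V_k/2$, which is true for $k=0$. Condition on the history before stage $k$. The points kept in Step 1 are independent and uniform on $T_k$.

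By (4), every envelope containing these points contains at least half of $T_k$. It therefore meets $S(y_k)$ in volume at least $V_k/4$, and $V_k\ge0.36^k\nu(S)$ by induction. Also, some envelope containing the points has volume at most $WV_k$. Lemma 4.1 applies with $r\le2k+3$, and gives

$$\nu(K_k\cap S(y_k))\ge V_k/4,\qquad \nu(K_k)\le2^{17}WV_k.$$

This proves (ii). Now apply Lemma 3.1 to the closed convex hull of $S(y_k)$, with $a=4M$, $b=2^{19}W$ and $\epsilon=\eta/M$. This proves (i). In the ellipsoidal case, apply the second assertion of that lemma to the enclosing ellipsoid.

By (i), the set sampled in Step 3 has volume between $0.9V_k$ and $V_k$. There are no flat spots, so by Hoeffding's inequality the sample median leaves between $0.4$ and $0.6$ of this volume below it. Thus

$$0.36V_k\le\nu(T_{k+1})\le0.6V_k,\qquad V_{k+1}\le\nu(T_{k+1})+0.1V_k.$$

These inequalities give (iii), and also $\nu(T_{k+1})\ge V_{k+1}/2$.

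By (ii) and (iii) for this stage and the previous one, each trial in Steps 1 and 3 is accepted with probability at least $0.36/(2^{18}\Lambda W)$. A Chernoff bound gives (iv).

The first $m$ stages use $O(m^2)$ probabilistic estimates, counting each round of the fit separately. For $c$ large enough, their failure probabilities sum to at most $\delta$. ∎

It remains to account for the work done between evaluations. Running times refer to real arithmetic, with $S$ given by a separation oracle and by inscribed and circumscribed balls whose radii have ratio $\rho\ge1$.

**Lemma 4.3** *Let $d\le2$. At the cost of a further failure probability $\delta$, the stages in Lemma 4.2 can be carried out in time polynomial in $n$, $m$, $N$, $\Lambda W$, $\ln(1/\delta)$ and $\ln\rho$.*

**Proof:** See Appendix. ∎

## 5 Performance Bounds

For a target $y$ with $p(y)>0$, let

$$L=1+\ln(1/p(y)).$$

This is the expected number of PAS iterations needed to reach $y$ [22]. Throughout this section, $0<\delta\le1/2$. We can now state the main result.

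**Theorem 5.1** *Suppose $(P)$ satisfies the filling condition above $y$. With probability at least $1-\delta$, EAS with suitable $N$ and $\Lambda$ finds a point of value at most $y$ within*

$$(2W)^{(cM\ln 2M)^d}\;L\,\big(D+\ln(L/\delta)\big)$$

*evaluations. For $d\le2$, its running time is polynomial in this bound and in $\ln\rho$.*

**Proof:** Apply Lemma 4.2 with $\eta=1/10$, with $\delta/2$ in place of $\delta$, and with $m=\lfloor3\ln(1/p(y))\rfloor+1$. If $y_m>y$, then (iii) gives $p(y_m)\le0.7^m<p(y)$, which is impossible. So the target is reached within $m$ stages. The evaluation bound follows from (iv) and (5), and the running time from Lemma 4.3. ∎

The parameters require only upper bounds on $M$, $W$ and $L$.

**Corollary 5.2** *Fix $M$, $W$, $d$ and $\delta$. Let $f$ have Lipschitz constant $k_f$ and minimum $y_*$, and let $S$ have diameter $d_S$. Suppose the filling condition holds above $y_*+\varepsilon$, where $0<\varepsilon\le k_fd_S$. Put $\bar L=1+n\ln(k_fd_S/\varepsilon)$. With probability at least $1-\delta$, EAS finds an $\varepsilon$-optimal point in $O\big(\bar L(n^d+\ln\bar L)\big)$ evaluations.*

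**Proof:** Zabinsky and Smith [22] show that $L\le\bar L$. ∎

The same search regions can be used to generate the PAS iterates themselves.

**Theorem 5.3** *Suppose the filling condition holds at every level of positive volume. For any $j\ge1$, one can generate points whose joint distribution is within total variation distance $\delta$ of that of the first $j$ PAS iterates, using at most*

$$B\,\big(j+\ln(1/\delta)\big)\big(D+\ln(j/\delta)\big)$$

*evaluations, where $B=(2W)^{(cM\ln(Mj/\delta))^d}$.*

*If every level set of positive volume lies in an ellipsoid of at most $M$ times its volume, one may take $d=2$ and $B=(Mj/\delta)^{cM^2\ln2M}$. For fixed $M$, the running time is then polynomial in $n$, $j$, $1/\delta$ and $\ln\rho$.*

**Proof:** Put $\ell=2j+2\ln(8/\delta)$. Run $m=\lfloor3\ell\rfloor+1$ stages of EAS, with $\eta=\delta/(24j)$ and failure probability $\delta/8$. Condition on the conclusions of Lemma 4.2. Then $p(y_m)<e^{-\ell}$.

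Start with the current value $w=\infty$. To produce the next iterate, find $k$ with $y_{k+1}<w\le y_k$, and sample $R_{k+1}$ until a point satisfies $f\le w$. This point is uniform on $R_{k+1}\cap S(w)$, and its value becomes the new $w$. By (i) and (iii), the sampled set omits at most a fraction

$$\eta V_k/V_{k+1}\le3\eta$$

of $S(w)$. As long as $w>y_m$, we can therefore couple the sequence with PAS, with total probability of disagreement at most $3\eta j=\delta/8$.

After $j$ PAS iterations, the relative volume of the level set is a product of $j$ independent uniform variables. Its power $-1/2$ has mean $2^j$. Hence PAS reaches $y_m$ within $j$ iterations with probability at most $2^je^{-\ell/2}\le\delta/8$.

Each trial is accepted with probability at least $0.36/(2^{18}\Lambda W)$. Limiting each iterate to $c\Lambda W\ln(j/\delta)$ trials adds at most $\delta/8$ to the error. Adding these trials to the evaluations in Lemma 4.2 gives both bounds. Lemma 4.3, whose sampler also serves for the added trials, gives the running time with a further error of at most $\delta/2$. ∎

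The filling condition confines each level set to one small envelope. It thus excludes a distant second funnel leading to a false minimum. The next condition permits such funnels.

**Definition** Program $(P)$ satisfies the *overlap condition* above $y$, with constant $M\ge1$, if for $z>y$ there are envelopes $E(z)$ and measurable sets $A(z)\subseteq S(z)\cap E(z)$, with $A(z)$ increasing in $z$, such that

$$\nu(S(z))\le M\nu(A(z))\qquad\text{and}\qquad\nu(E(z))\le M\nu(A(z)).$$

For example, it suffices that the $E(z)$ be nested and that $S(z)\cap E(z)$ have at least $1/M$ of the volume of $S(z)\cup E(z)$. The rest of $S(z)$ may lie anywhere in $S$.

**Theorem 5.4** *Suppose $(P)$ satisfies the overlap condition above $y$. With probability at least $1-\delta$, a version of EAS that keeps at most $8M$ envelopes finds a point of value at most $y$ within*

$$\exp\big((cM)^{4d}\big)\;L\,\big(D+\ln(L/\delta)\big)$$

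*evaluations.*

**Proof:** See Appendix. ∎

This theorem bounds evaluations only. Its fitting step searches over all envelopes, and we make no claim about the time that takes.

If the envelopes were known, acceptance-rejection would cost only $W$ evaluations per PAS iteration. One might therefore hope for a bound polynomial in both $M$ and $W$. The first part of the next theorem rules this out. The second part shows that the bound on $W$ cannot simply be dropped. We count the point returned by an algorithm among its evaluations.

**Theorem 5.5** *Consider any randomized algorithm that makes at most $q$ exact evaluations. In each case below there is a Lipschitz program, with minimum $0$ and with $L=O(n)$ at $y=1/2$, on which the algorithm reaches $y$ with at most the stated probability.*

*(a) For $8\le M\le\sqrt n/2$, every level set of positive volume lies in an ellipsoid of at most $M$ times its volume, and the probability is at most $q\,e^{-M^2/128}$.*

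*(b) For an integer $1\le r\le n$, every level set of positive volume fills at least $1/(2r+2)$ of its convex hull, and the probability is at most $q/\binom nr$.*

**Proof:** See Appendix. ∎

For level sets that fill $1/M$ of an ellipsoid, the leading factor in Theorem 5.1 is $\exp(O(M^2\ln^32M))$. By part (a), the power $M^2$ cannot be lowered. When $L$ is polynomial in $n$, polynomially many evaluations thus suffice for $M$ up to $\sqrt{\ln n}/(\ln\ln n)^{3/2}$. In general they do not suffice once $M/\sqrt{\ln n}\to\infty$.

Part (b) shows that if only the convex hull ratio is bounded, the exponent of $n$ must grow with $M$. We do not know whether polynomially many evaluations suffice in that setting for each fixed $M$. A positive answer would require a substitute for Lemma 3.1 when the envelope has many sharp faces.

## Appendix

### Proof of Lemma 4.1

Since $\mathcal P$ is a convex cone, every $P$ formed by the procedure belongs to $\mathcal P$ and is nonpositive at the $x_i$. Condition on the start of a round, and let $\mu$ be uniform on $K(P,t)$. We prove two claims, which hold together with probability at least $1-\gamma$.

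*The procedure does not stop if $V>2^{17}v$.* In this case there is a $P^*\in\mathcal P$, nonpositive at the $x_i$, with $\nu(K(P^*,0))\le2^{-17}V$. Fix it before the $u_j$ are drawn. It is not constant, so

$$F(u)=\mu\{P^*\le u\}$$

is continuous and log-concave, with $F(0)\le2^{-17}$. Multiply $P^*$ by a positive number so that $F(1)=2^{-16}$. Log-concavity gives $F(-u)\le2^{-17-u}$ for $u\ge0$. Hence

$$\int\max\{0,1-P^*\}\,d\mu=\int_{-\infty}^1F(u)\,du\le2^{-16}+\frac{2^{-17}}{\ln2}\le2^{-15}.$$

The same bound on $F$ shows that $\max\{0,1-P^*\}$ has an exponential tail with absolute constants. By Bernstein's inequality, $h(P^*)\le2^{-14}$ with probability at least $1-\gamma/2$. Step 2 then finds $Q$ with $h(Q)\le2^{-12}$.

*If the procedure does not stop, the volume is at least halved.* At most a fraction $h(Q)\le2^{-12}$ of the $u_j$ satisfy $Q\le0$. By (4), with probability at least $1-\gamma/2$ this implies $\mu\{Q\le0\}\le2^{-11}$. Since $\nu(K(P,t))\le32V$,

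$$\nu\big(K(P,t)\cap K(Q,0)\big)\le V/64. \tag{6}$$

If $t=\infty$, this proves the claim.

Otherwise, note that $Q$ is not constant, since $Q(x_1)\le0$ and $h(Q)<1$. By (6) and continuity, the number $s>0$ required in Step 3 exists. Rescale $P$ and $Q$ so that $t=s=1$, and define

$$G(u)=\nu\{x\in S:P(x)\le1+u,\ Q(x)\le-u\}.$$

This function is log-concave, and

$$V/32\le G(-1)\le V/16,\qquad G(0)\le V/64.$$

Therefore $G(j)\le2^{-j}V/64$ for $j\ge0$. Log-concavity also gives

$$\nu(K(P,-1))\le V^2/\nu(K(P,1))\le V/16.$$

Consider a point of $S$ with $P+Q\le0$. Either $P\le-1$, or $j<P\le j+1$ for some integer $j\ge-1$, in which case $Q\le-j$. It follows that

$$\nu(K(P+Q,0))\le\frac V{16}+G(-1)+\sum_{j\ge0}G(j)\le\frac V{16}+\frac V{16}+\frac V{32}<\frac V2.$$

This proves the second claim.

The volume starts at $\nu(S)$ and never falls below $v$. So there are at most $r$ rounds, and by the first claim the last has $V\le2^{17}v$. A union bound over the rounds concludes the proof. ∎

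### Proof of Lemma 4.3

Translate and scale so that the circumscribed ball is the unit ball. By the proof of Lemma 4.2, every body to be sampled has at least a fraction $0.36^m\rho^{-n}/4$ of the volume of that ball. It also has a separation oracle. The ellipsoid method [8] therefore finds an inscribed ball whose radius has a logarithm of polynomial size. The algorithms of [14] then sample the body to total variation error $\gamma$, and estimate its volume within one percent with failure probability $\gamma$. Their running time is polynomial in $n$, $m$, $\ln\rho$ and $\ln(1/\gamma)$.

We need one bound on coefficients. Suppose a polynomial of degree at most $d$ is bounded by $1$ in absolute value on a fraction $\alpha$ of the unit ball. Then it is bounded by $(4n/\alpha)^d$ on the whole ball [6]. For $d\le2$, its coefficients are consequently at most $c(n/\alpha)^2$ in absolute value.

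*Enlargements.* Put $V(t)=\nu(K(P,t))$, and let $|P|_1$ be the sum of the absolute values of the coefficients of $P$. Then $K(P,|P|_1)=S$. If $V(t)\ge2V(0)$, then $|P|\le t$ on a set of volume at least $V(0)$. The coefficient bound shows that $\ln(|P|_1/t)$ is then at most polynomial. Moreover, $V^{1/n}$ is concave on $[0,\infty)$, so multiplying $t$ by $1+1/(10n)$ multiplies $V(t)$ by at most $e^{1/10}$. Estimating volumes on a geometric grid of polynomial size therefore finds an enlargement.

*The number $s$.* Take the empirical $3/64$ quantile of $Q$ on $O(\ln(1/\gamma))$ uniform points of $K(P,0)$.

*The minimization of $h$.* The constraints are linear inequalities and, for $d=2$, positive semidefiniteness of the Hessian. The proof of Lemma 4.1 compares $Q$ only with $P^*$. That polynomial lies between $0$ and $1$ on at least a fraction $2^{-17}$ of $K(P,t)$. We may thus restrict the coefficients to a box containing $P^*$ whose width has a logarithm of polynomial size. The feasible set contains a ball of inverse-polynomial radius about $\|x\|^2-2$, or about the constant $-1$ if $d=1$. The ellipsoid method solves this convex program to the required accuracy in polynomial time.

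There are polynomially many calls to these routines. Choose $\gamma$ so that their errors sum to at most $\delta$, and couple the approximate samples with exact ones. ∎

### Proof of Theorem 5.4

Put $A(\infty)=E(\infty)=S$, $\theta=1/(8M)$ and $m=\lfloor3M\ln(1/p(y))\rfloor+1$. Take

$$N\ge cM^4\big(D+\ln(m/\delta)\big),\qquad \ln\Lambda=\ln(1024M^3)\,\big(1024M^3\ln(10M^2)\big)^d.$$

Replace Step 2 of EAS by the following.

Step 2′. Let $\hat v$ be $\nu(R_k)$ times the fraction of trials accepted in Step 1. Call an envelope *small* if its volume is at most $4M\hat v$. While some small envelope contains at least $\theta N$ accepted points not covered by earlier choices, choose one. Let $R_{k+1}$ be the union of $\Lambda$-enlargements of the chosen envelopes.

At most $1/\theta=8M$ envelopes are chosen. Define $V_k$ and $T_k$ as in Lemma 4.2, and write $A_k=A(y_k)$, $E_k=E(y_k)$ and $a_k=\nu(A_k)$. We show by induction that, while $y_k>y$,

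$$\nu(R_k\cap A_k)\ge a_k/2. \tag{7}$$

This holds for $k=0$. Each stage uses a bounded number of estimates from (4) and from Chernoff bounds. By the choice of $N$, they all hold through $m$ stages with probability at least $1-\delta$.

Assume (7). Then $a_k/2\le\nu(T_k)\le Ma_k$, and $\hat v$ is within a factor of two of $\nu(T_k)$. Hence

$$\nu(E_k)\le Ma_k\le2M\nu(T_k)\le4M\hat v.$$

So $E_k$ is small, and every small envelope has volume at most $8M\nu(T_k)$.

Apply (4) with $\alpha=\theta^2$ to the envelopes and to their intersections with $E_k$. In particular, every chosen envelope has positive volume. By (7), $E_k$ contains at least a fraction $1/(2M)=4\theta$ of $T_k$, so it contains at least $3\theta N$ accepted points. Fewer than $\theta N$ of them are uncovered when Step 2′ ends. Some chosen envelope $K$ therefore contains at least $2\theta^2N$ of them, and

$$\nu(K\cap E_k)\ge\theta^2\nu(T_k).$$

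Lemma 3.1 applies with $C=E_k$, $a=128M^3$, $b=512M^3$ and $\epsilon=1/(10M^2)$. It gives

$$\nu(E_k\setminus R_{k+1})\le\frac{a_k}{10M}. \tag{8}$$

By (8), the set sampled in Step 3 has volume at least $0.9a_k$. The median leaves at least $0.4$ of it on each side, so

$$\nu(T_{k+1})\ge0.36a_k,\qquad V_{k+1}\le V_k-0.36a_k\le(1-0.36/M)V_k. \tag{9}$$

If $y_{k+1}>y$, then $a_{k+1}\ge V_{k+1}/M\ge0.36a_k/M$. Since $A_{k+1}\subseteq A_k\subseteq E_k$, inequality (8) shows that $R_{k+1}$ misses less than half of $A_{k+1}$. This is (7) for $k+1$.

By (9), $y_m>y$ would imply $p(y_m)<p(y)$, so the target is reached within $m$ stages. Finally,

$$\nu(R_{k+1})\le8M\cdot2\Lambda\cdot8M\nu(T_k)\le128M^3\Lambda a_k.$$

Together with (9), this bounds the evaluations in each stage by $cM^3\Lambda N$. Multiplying by $m$ gives the stated bound. ∎

### Proof of Theorem 5.5

Both parts use one construction. Let $f_0$ be a convex function on $S$ with values in $[1,2]$ and no flat spots. Let $H\subseteq S$ be a convex body, and let $\phi$ be its gauge about an interior point, so that $H=\{\phi\le1\}$. Define

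$$f_H(x)=\min\{f_0(x),\,2\phi(x)^n\}.$$

This function is Lipschitz, has no flat spots, and has minimum $0$. For $0<z\le2$,

$$S(z)=\{f_0\le z\}\cup H_z,$$

where $H_z\subseteq H$ is a homothetic copy of $H$ with volume $(z/2)\nu(H)$.

Outside the interior of $H$ we have $f_H=f_0\ge1$. Choose $H$ at random, and suppose that each fixed point lies in its interior with probability at most $\beta$. Run the algorithm on $f_0$. With probability at least $1-q\beta$, none of its points lies in the interior of $H$. Its run on $f_H$ is then identical, and does not reach $1/2$. Hence, for some $H$, it succeeds with probability at most $q\beta$.

*(a)* We hide $H$ in a random direction, a standard device in lower bounds such as [18]. Let $S$ be the unit ball and $f_0(x)=1+\|x\|$. For a uniformly random unit vector $v$, let $\mathcal E(s)$ be the ball of radius $s$ about the origin, stretched by the factor $M$ along $v$. Put

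$$\tau=\frac{M}{8\sqrt n},\qquad H=\mathcal E(1/2)\cap S\cap\{x:v\cdot x\ge\tau\}.$$

The bound on spherical caps [2, Lemma 2.2] gives $\beta\le e^{-n\tau^2/2}=e^{-M^2/128}$.

We claim that $\nu(H)\ge\nu(\mathcal E(1/2))/4$. A uniform point of $\mathcal E(1/2)$ is obtained by stretching $U/2$, where $U$ is uniform in the unit ball. It belongs to $H$ whenever

$$\frac1{4\sqrt n}\le v\cdot U\le\frac{\sqrt3}M.$$

The variable $v\cdot U$ is symmetric, has density at most $\sqrt{(n+1)/(2\pi)}\le0.6\sqrt n$, and has variance $1/(n+2)$. The displayed event thus has probability at least

$$\frac12-0.15-\frac{M^2}{6(n+2)}\ge\frac14,$$

which proves the claim.

There are three ranges of levels to check.

- For $0<z<1$, the set $S(z)=H_z$ lies in a homothetic copy of $\mathcal E(1/2)$ of at most $4$ times its volume.
- For $1\le z\le3/2$, it lies in $\mathcal E(1/2)$, whose volume is at most $8\nu(H_z)$.
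- For $3/2\le z\le2$, it contains the ball of radius $z-1$ and lies in $\mathcal E(z-1)$, so the ratio is at most $M$.

Above $2$, the level set is the ball $S$. Also $p(1/2)\ge2^{-n}M/16$, so $L=O(n)$.

*(b)* Let $S=[-3,3]^n$, $f_0(x)=1+\|x\|_\infty/3$ and $I=[-1,1]^n$. Choose $r$ coordinates uniformly at random, let $v$ equal $2$ in these coordinates and $0$ in the others, and put $H=I+v$. The possible sets $H$ have disjoint interiors, so $\beta\le1/\binom nr$.

For $z<1$, the level set is convex. For $1\le z\le4/3$, it has volume at least $\nu(I)/2$ and lies in the convex set $I+[0,v]$, whose volume is $(1+r)\nu(I)$. For $4/3\le z\le2$, put $s=3(z-1)\ge1$. The level set contains $sI$ and lies in $sI+[0,v]$, whose volume is $(1+r/s)\nu(sI)$. In every case the convex hull has at most $2r+2$ times the volume of the level set. Finally, $p(1/2)=3^{-n}/4$, so $L=O(n)$. ∎
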